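# On the Number of Iterations Needed by the IPG Observer under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether faster sampling helps the Iteratively Preconditioned Gradient-Descent (IPG) observer, a Newton-type observer that carries an approximate inverse Jacobian from one sample to the next. We treat smooth, autonomous, noise-free systems of order $n$ with one output. We keep the step-size bound of the existing analysis and a small-period form of its eigenvalue assumption. For $n\ge3$ and a small sampling period $T$, we prove that order $T^{2-n}$ iterations per sample suffice for local linear convergence, with a radius of attraction independent of $T$. With suitable damping, order $T^{3-n}$ iterations suffice. In the worst case, neither exponent can be improved if the observer must recover from small errors occurring at any instant. Thus, sampling faster can destabilize a convergent IPG observer. We also show that a linear reweighting of the measurement window reduces the requirement to one iteration per sample.

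## I. Introduction

We study state estimation for a nonlinear system whose output is sampled with period $T>0$:
$$\dot x=f(x),\qquad x_k=x(kT),\qquad y_k=h(x_k). \tag{1}$$
Here $x\in\mathbb R^n$, $n\ge2$, and $y_k\in\mathbb R$. Let $\varphi_t$ be the flow of $f$ and $F=\varphi_T$. We index a window of $n$ measurements by its first instant, so that
$$Y_k=[y_k,\ldots,y_{k+n-1}]^\top=H(x_k),\qquad H=[h,\ h\circ F,\ \ldots,\ h\circ F^{n-1}]^\top .$$

The Newton observer [3] and its hybrid redesign [4] solve $H(w)=Y_k$ by inverting the Jacobian $H_x$. The IPG observer of Chakrabarti and Chopra [2] replaces this inversion by the iterative preconditioning of [5]. At each instant $k\ge0$, it performs $d$ iterations $i=0,\ldots,d-1$,
$$K_k^{(i+1)}=K_k^{(i)}-\alpha^{(i)}\big(H_x(w_k^{(i)})K_k^{(i)}-I\big), \tag{2}$$
$$w_k^{(i+1)}=w_k^{(i)}-\delta K_k^{(i)}\big(H(w_k^{(i)})-Y_k\big), \tag{3}$$
and then sets
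$$w_{k+1}^{(0)}=F(w_k^{(d)}),\qquad K_{k+1}^{(0)}=K_k^{(d)}. \tag{4}$$
Its output is $\hat x_{k+n-1}=F^{n-1}(w_k^{(d)})$. We take $\delta\in(0,1]$, and call the observer *undamped* if $\delta=1$.

The closest earlier work is [1], which proves local linear convergence of the undamped observer. Its conditions ask consecutive states to be close, and it suggests shortening a sampling period to meet one of them. However, a short period also makes the rows of $H_x$ nearly equal, which slows down (2). *To our knowledge, the balance between these two effects has not been studied.*

**Summary of Our Contributions.** Our results hold for small $T$ under the assumptions of Section II-A. Convergence means local linear recovery from an error occurring at any instant (Definition 1).

- We reduce the lag of the preconditioner to one scalar differential equation. For a nearly exact initial preconditioner, this equation gives the threshold for convergence uniform in $T$ when $T^{n-2}\sum_i\alpha^{(i)}$ is held fixed (Theorem 1).
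- For $n\ge3$, we show that $d=O(T^{2-n})$ suffices without damping and $d=O(T^{3-n})$ suffices with damping. After reweighting the window, $d=1$ suffices (Corollary 1). In this regime, the conditions of [1] fail for every $d$ unless a certain scalar function is constant along the trajectory.
- We show that both exponents are optimal, using systems that satisfy all four standing assumptions of [1] (Theorem 2).

Several ingredients are classical. The spectral lemma below is a form of the Fisher–Fuller theorem [7]. We use separation of multiple time scales [8] and averaging [9], and the reweighting follows the idea of the delta operator [10]. That pointwise spectral conditions need not stabilize a time-varying system is known from [11]. A different fast-sampling instability, for PID control, is analyzed in [12].

## II. Assumptions and Prior Results

### A. Assumptions

Let $\mathcal L_f$ denote the Lie derivative, and let $P$ be the lower triangular Pascal matrix, $P_{ij}=\binom{i-1}{j-1}$. Define
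$$\Phi=[h,\ \mathcal L_fh,\ \ldots,\ \mathcal L_f^{n-1}h]^\top,\qquad A(x)=\Phi_x(x)P .$$
Let $\Delta_1,\ldots,\Delta_n$ be the leading principal minors of $A$. Set $\Delta_0=1$, $s_j=\Delta_j/\Delta_{j-1}$, and $s=s_n$.

**Assumption 1.** The functions $f,h$ are $C^\infty$, $f$ is complete, and $x(0)$ belongs to a compact forward-invariant set $\mathcal O$.

**Assumption 2.** The minors $\Delta_1,\ldots,\Delta_n$ are positive on $\mathcal O$.

**Assumption 3.** The step sizes satisfy $0<\alpha^{(i)}<1/\Lambda$, where $\Lambda$ is the maximum over $\mathcal O$ of the spectral radius of the Jacobian used in (2).

Assumption 3 is required in [1], which also assumes that $H_x$ has positive eigenvalues. If the minors do not vanish on $\mathcal O$, Lemma 1 below shows that this eigenvalue condition holds on $\mathcal O$ for small $T$ exactly when Assumption 2 does.

If $w_0^{(0)}=x_0$, then $w_k^{(i)}=x_k$ throughout, whatever the preconditioner. We call this an *exact run*. A *displacement* $\tilde w$ at instant $k_0$ replaces $w_{k_0}^{(0)}$ in an exact run by $x_{k_0}+\tilde w$. For $k_0=0$, it is the usual initial error.

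**Definition 1.** The observer *converges along a trajectory* if, for each $K_0^{(0)}$ in some nonempty open set, there are $M,r>0$ and $\mu>1$ such that every displacement $\|\tilde w\|\le r$, at any instant $k_0$, gives
$$\|w_k^{(i)}-x_k\|\le M\mu^{-(k-k_0)}\|\tilde w\|,\qquad k\ge k_0,\quad 0\le i\le d. \tag{5}$$

Since $F_x=I+O(T)$ on compact sets, such a bound passes to the output $\hat x$.

Below, maxima and minima of functions of $x$ are taken over $\mathcal O$. Constants in $O(\cdot)$ do not depend on $T$, $d$, the step sizes, the indices $k,i$, the trajectory, or the parameters $\varepsilon,r$ introduced later. A superscript $+$ denotes the next iterate, and $\alpha$ stands for $\alpha^{(i)}$.

### B. A Change of Variables

We analyze the observer together with its reweighted version. For $\varepsilon\ge T$ and $\nu=\varepsilon/T$, let $W$ be the lower triangular matrix
$$W_{ij}=\binom{i-1}{j-1}\nu^{j-1}(1-\nu)^{i-j},\qquad j\le i.$$
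The *reweighted observer* uses $WH$ and $WY_k$ in place of $H$ and $Y_k$ in (2)–(3). **The original observer is the case $\varepsilon=T$, where $W=I$.**

Let $E$ be the operator of composition with $F$. Define $\Phi_T$ by its components
$$\Big(\frac{E-1}{T}\Big)^{j-1}h=\int_{[0,1]^{j-1}}(\mathcal L_f^{j-1}h)\circ\varphi_{T(\tau_1+\cdots+\tau_{j-1})}\,d\tau,\qquad j=1,\ldots,n.$$
It is smooth in $(T,x)$, and $\Phi_0=\Phi$. Hence $A_T:=(\Phi_T)_xP=A+O(T)$ on compact sets.

Row $i$ of $WH$ is $(1+\nu(E-1))^{i-1}h$. By the binomial formula,
$$WH=PD\,\Phi_T,\qquad WH_x=P\,DA_T\,P^{-1},\qquad D=\operatorname{diag}(1,\varepsilon,\ldots,\varepsilon^{n-1}). \tag{6}$$
In terms of $G=P^{-1}KPD$, the iterations become
$$G^+=G+\alpha D\big(I-A_T(w)G\big), \tag{7}$$
$$w^+=w-\delta PG\big(\Phi_T(w)-\Phi_T(x_k)\big). \tag{8}$$

### C. Prior Results on Scaled Matrices and Scalar Recursions

The next two lemmas are versions of standard facts. We include proofs because we need uniform constants.

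**Lemma 1** (cf. [7]). *Let $A$ range over a compact set of real matrices with nonzero leading principal minors, and let $\tilde A=A+O(\varepsilon)$ be real. For small $\varepsilon$, the eigenvalues of $D\tilde A$ are real and equal to $\varepsilon^{j-1}(s_j+O(\varepsilon))$, $j=1,\ldots,n$.*

*Proof.* Divide row $i$ of $D\tilde A-\varepsilon^{j-1}zI$ by $\varepsilon^{\min(i,j)-1}$. For bounded $z$, the resulting determinant is
$$(-z)^{n-j}(\Delta_j-z\Delta_{j-1})+O(\varepsilon).$$
It changes sign within $O(\varepsilon)$ of $z=s_j$. The $n$ real eigenvalues so obtained are distinct for small $\varepsilon$. ∎

In particular, $\Lambda=\max s_1+O(\varepsilon)$. So, for small $\varepsilon$, Assumptions 1–3 give
$$\alpha=O(1),\qquad 0<\alpha\varepsilon^{j-1}s_j\le 3/2\quad\text{on }\mathcal O,\quad j=1,\ldots,n. \tag{9}$$

We denote the total step size per sample by $a$, and attach a time to each iteration:
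$$a=\sum_{i=0}^{d-1}\alpha^{(i)},\qquad t_k^{(i)}=kT+\frac Ta\sum_{l<i}\alpha^{(l)} .$$
The mean of a $2\pi$-periodic function is written $\langle\cdot\rangle$.

**Lemma 2.** *Each conclusion below holds for as long as its hypotheses do.*

*(a) Let $v^+=(1-\beta)v+\beta u$, where $0\le\beta\le3/2$ and $\|u\|\le\bar u$. Then $\|v\|\le\|v_0^{(0)}\|+3\bar u$. If $v$ also jumps by at most $J$ between samples, and the values of $\beta$ in each sample sum to at least $\beta_0>0$, the bound increases by at most $J(1+3/\beta_0)$.*

*(b) Let $u(t),\sigma(t)$ be bounded Lipschitz scalar functions with $\inf\sigma>0$. Let $\varepsilon$ be small, $\alpha=O(1)$, $0<\omega\le\varepsilon\le\eta$, and $\lambda=a\omega/T$. Suppose that $v$ has no jumps and*
$$v^+=v+\alpha\omega\,[u(kT)-\sigma(kT)v+O(\eta)].$$
*Let $\dot{\bar v}=\lambda(u-\sigma\bar v)$, with $\bar v(0)=O(1)$ and $v_0^{(0)}=\bar v(0)+O(\eta)$. Then $v_k^{(i)}=\bar v(t_k^{(i)})+O(\eta)$, uniformly in $\lambda$.*

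*(c) If, in (b), $u$ and $\sigma$ are $2\pi$-periodic and $\bar v(0)=v_*:=\langle u\rangle/\langle\sigma\rangle$, then $\bar v=v_*+O(\lambda)$.*

*Proof.* (a) We have $|1-\beta|\le1-\beta/3$. By superposition, the initial value contributes at most $\|v_0^{(0)}\|$ and the input at most $3\bar u$. The jumps contribute at most $J\sum_{l\ge0}e^{-l\beta_0/3}\le J(1+3/\beta_0)$.

(b) Since $\inf\sigma>0$, we have $\bar v=O(1)$ and $\dot{\bar v}=O(\lambda)$. Also, $\lambda(t_k^{(i+1)}-t_k^{(i)})=\alpha\omega=O(\varepsilon)$. On this time interval, $u-\sigma\bar v$ therefore stays within $O(\varepsilon)$ of $u(kT)-\sigma(kT)\bar v(t_k^{(i)})$. So $\bar v(t_k^{(i)})$ satisfies a recursion of the same form as $v$. Apply (a) to the difference.

(c) The function $Q(t)=\int_0^t(u-\sigma v_*)$ is periodic. The difference $z=\bar v-v_*-\lambda Q$ satisfies $\dot z=-\lambda\sigma(z+\lambda Q)$ and $z(0)=0$. Hence $|z|\le\lambda\sup|Q|$. ∎

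## III. Convergence of IPG Observer under Fast Sampling

Let $c=a\varepsilon^{n-1}/T$. For the original observer, $c=aT^{n-2}$. Along a trajectory, define
$$\dot g=c\big(1-s(x(t))\,g\big),\quad g(0)=\frac1{s(x_0)},\qquad \gamma(t)=s(x(t))\,g(t),\qquad \Gamma=\sup_{t\ge0}\gamma(t). \tag{10}$$
Since $g$ stays in $[1/\max s,\,1/\min s]$,
$$1/\kappa\le\gamma\le\kappa,\qquad\kappa:=\max s/\min s. \tag{11}$$

For a radius $r>0$, we set $\eta=\varepsilon+r+\varepsilon/c$ and consider initial preconditioners with
$$\|G_0^{(0)}-A(x_0)^{-1}\|\le r. \tag{12}$$
For small $T$, condition (12) holds on a ball of $T$-independent radius around $K_0^{(0)}=(WH_x(x_0))^{-1}$. It also holds for the computable choice $K_0^{(0)}=(WH_x(w_0^{(0)}))^{-1}$, provided $T+\|w_0^{(0)}-x_0\|$ is small relative to $r$.

The following lemma shows that the preconditioner keeps up with the state in all but one direction, and that (10) describes the remaining lag.

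**Lemma 3.** *Suppose that Assumptions 1–3 and (12) hold, and that $\eta$ is sufficiently small. As long as the estimates used in (7) satisfy $\|w-x_k\|\le r$, we have $G_k^{(i)}=O(1)$ and*
$$A(x_k)G_k^{(i)}=\begin{bmatrix}I_{n-1}&0\\ b_k^{(i)}&\gamma(t_k^{(i)})\end{bmatrix}+O(\eta),\qquad b_k^{(i)}=O(1). \tag{13}$$

*Proof.* We argue by induction over the iterations. Suppose that $\|G\|\le R$ at all earlier ones, where $R$ is fixed below. Until then, the constants in $O(\cdot)$ may depend on $R$.

By Assumption 2, $A=A(x_k)$ factors as $LSU$, where $L$ is unit lower triangular, $S=\operatorname{diag}(s_j)$, and $U$ is unit upper triangular. The factors are smooth near $\mathcal O$. Let $V=U(G-A^{-1})$. Then $I-A_T(w)G=-LSV+O(\eta)$. Since $D^{-1}UD=I+O(\varepsilon)$, equation (7) gives
$$V^+=V-\alpha D\big(LSV+O(\eta)\big).$$
Row $j$ of this equation reads
$$V_j^+=(1-\beta_j)V_j+\beta_j\,O\Big(\eta+\sum_{l<j}\|V_l\|\Big),\qquad\beta_j=\alpha\varepsilon^{j-1}s_j(x_k). \tag{14}$$

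Initially $V=O(r)$, and between samples $V$ jumps by $O(T)$. For $j<n$, the values of $\beta_j$ in one sample sum to at least $(cT/\varepsilon)\min s_j$. Using (9), we apply Lemma 2(a) successively to $j=1,\ldots,n-1$. The jumps contribute $O(T+\varepsilon/c)$, and so
$$V_j=O(\eta),\qquad j<n. \tag{15}$$

The last row of $V$ is $G_n-(A^{-1})_n$. From (14)–(15),
$$G_n^+=(1-\beta_n)G_n+\beta_n\big((A^{-1})_n+O(\eta)\big). \tag{16}$$
The row $G_n$ does not jump between samples, so Lemma 2(a) gives $\|G_n\|\le4\max\|A^{-1}\|+O(\eta)$. Together with (15), this yields
$$\|G\|\le R_0+O(\eta),\qquad R_0=(1+5\max\|U^{-1}\|)\max\|A^{-1}\|.$$
Choosing $R=R_0+1$, and then $\eta$ small, closes the induction.

Since $(A^{-1})_{nn}=1/s$, the last entry of (16) is
$$G_{nn}^+=G_{nn}+\alpha\varepsilon^{n-1}\big(1-s(x_k)G_{nn}+O(\eta)\big).$$
By Lemma 2(b), $G_{nn}=g(t_k^{(i)})+O(\eta)$. Finally, (15) gives $AG=I+LSV=I+s\,e_nV_n+O(\eta)$, where $e_j$ is the $j$-th unit vector. The $(n,n)$ entry of $I+s\,e_nV_n$ is $s(x_k)G_{nn}$, which proves (13). ∎

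**Theorem 1.** *Suppose that Assumptions 1–3 hold, and fix $\delta\in(0,1]$ and $\varrho\in(0,1)$. There are $\eta_0>0$ and $M,\mu>1$, depending only on $f,h,\mathcal O,\delta,\varrho$, such that the following statements hold whenever $\eta\le\eta_0$ and (12) is satisfied.*

*(i) If $\delta\Gamma\le2-\varrho$, then every displacement $\|\tilde w\|\le r/M$, at any instant $k_0$, gives*
$$\|w_k^{(i)}-x_k\|\le M\mu^{-((k-k_0)d+i)}\|\tilde w\|,\qquad k\ge k_0,\quad0\le i\le d. \tag{17}$$

*(ii) If $\delta\gamma(t)\ge2+\varrho$ on $[k_0T,k_1T]$, then some displacement at $k_0$ of norm at most $Mr\mu^{-(k_1-k_0)d}$ produces an error larger than $r$ by instant $k_1$.*

*Proof.* We first derive a triangular error equation, and then treat the two cases.

**Part 1.** Let $\zeta=\Phi_x(x_k)(w-x_k)$, whose norm is uniformly equivalent to $\|w-x_k\|$. Write $\zeta=(\bar\zeta,\zeta_n)$ with $\bar\zeta\in\mathbb R^{n-1}$. While the errors are at most $r$,
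$$\Phi_T(w)-\Phi_T(x_k)=\zeta+O(\eta\|\zeta\|).$$
Substituting this and (13) in (8), we obtain
$$\bar\zeta^+=(1-\delta)\bar\zeta+O(\eta\|\zeta\|),\qquad\zeta_n^+=(1-\delta\gamma)\zeta_n-\delta b\bar\zeta+O(\eta\|\zeta\|). \tag{18}$$
The propagation (4) changes $\zeta$ by $O(T\|\zeta\|)$. So (18) remains valid when (4) is merged with the last iteration of a sample. Let $\bar b\ge1$ be a uniform bound on $\|b\|$.

**Part 2.** In case (i), use the norm $\|\zeta\|_*=|\zeta_n|+2\bar b\|\bar\zeta\|$. From (18) and (11),
$$\|\zeta^+\|_*\le\big(\max\{1-\varrho,\ 1-\delta/\kappa,\ 1-\delta/2\}+O(\eta)\big)\|\zeta\|_* .$$
For small $\eta_0$, this factor is at most $1/\mu$ for a fixed $\mu>1$. Equivalence of norms gives (17) for as long as Part 1 applies. Since $\|\tilde w\|\le r/M$, (17) keeps the errors at most $r$. Hence it holds for all iterations, by induction.

**Part 3.** In case (ii), let $Q=|\zeta_n|-\bar b\|\bar\zeta\|$. If $Q>0$, then $\|\zeta\|\le2|\zeta_n|$. For small $\eta_0$, (18) then gives
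$$Q^+\ge Q+\varrho|\zeta_n|-O(\eta|\zeta_n|)\ge(1+\varrho/2)\,Q .$$
Decrease $\mu$, if necessary, so that $\mu\le1+\varrho/2$. Choose the displacement with
$$\bar\zeta=0,\qquad\zeta_n=2r\mu^{-(k_1-k_0)d}\max\|\Phi_x\|.$$
Its norm obeys the stated bound for large enough $M$. If the errors stayed at most $r$ up to $w_{k_1}^{(0)}$, we would have $Q\ge2r\max\|\Phi_x\|$ there. This contradicts $Q\le\|\zeta\|\le r\max\|\Phi_x\|$. ∎

**Corollary 1.** *Suppose that Assumptions 1–3 hold. In each case below, for a sufficiently large constant $C$ and all sufficiently small $T$, the observer converges along every trajectory in $\mathcal O$. Moreover, the conclusion of Theorem 1(i) holds under (12), with $r,M,\mu$ independent of $T$ and $d$.*

*(a) The original observer, with $\delta=1$ and $a\ge CT^{2-n}$.*

*(b) The original observer, with a fixed $\delta\in(0,1]$ satisfying $\delta<2/\kappa$, and $a\ge CT^{3-n}$.*

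*(c) The reweighted observer, with a fixed sufficiently small $\varepsilon$, $\delta=1$, $d=1$, and $\alpha=1/(2\max s_1)$.*

*Proof.* Let $c_1=\max(|\mathcal L_fs|/s^2)$. From (10),
$$\dot\gamma\le s\,[c-(c-c_1)\gamma],\qquad\gamma(0)=1.$$
So $\Gamma\le c/(c-c_1)\le3/2$ whenever $c\ge3c_1$. We apply Theorem 1(i) with $r=\eta_0/3$.

In (a), $c\ge C$ and $\eta\le T+r+T/C$. In (b), $\delta\Gamma\le\delta\kappa<2$ by (11), and $\eta\le T+r+1/C$. In (c), take $\varepsilon\le\eta_0/3$ and note that $c=\alpha\varepsilon^{n-1}/T\to\infty$ as $T\to0$. The hypotheses of Theorem 1(i) hold in each case. ∎

These results have the following consequences.

- **Number of iterations.** The constant step size $1/(2\max s_1)$ satisfies Assumption 3 for small $T$. For $n\ge3$, cases (a) and (b) therefore need $d=O(T^{2-n})$ and $d=O(T^{3-n})$. For $n=2$, a bounded $d$ suffices.

- **Threshold.** Fix $c$ and a trajectory, and let $T\to0$ in the original observer, initialized as in (12). If $\delta\Gamma<2$, convergence is uniform in $T$. If $\delta\Gamma>2$, case (ii) applies on a time interval of fixed length, so a displacement exponentially small in $d/T$ grows to a fixed size. As $c\to0$, $\gamma(t)\to s(x(t))/s(x_0)$. Thus the undamped observer is in the second case for small $c$ whenever $s$ exceeds twice its initial value somewhere along the trajectory.

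- **Comparison with [1].** Let $l$ and $L_2$ be Lipschitz constants of $H$ and $H_x^{-1}$. Conditions (ii)–(iv) of [1, Theorem 1] imply $lL_2\|x_{k+1}-x_k\|<1/2$ for $k\ge1$. By (6), the $(n,n)$ entry of $P^{-1}H_x^{-1}P$ changes between samples by $T^{2-n}(-\mathcal L_fs/s^2+O(T))$, while $l$ stays bounded away from zero. If $n\ge3$ and $s$ is not constant along the trajectory, those conditions therefore fail for small $T$, whatever $d$ is.

**Relation with Newton observer.** The Newton iteration is unchanged when $H$ is multiplied by a constant invertible matrix, so the factor $PD$ in (6) has no effect on it. The IPG iteration lacks this invariance. Case (c) compensates by making that factor independent of $T$.

## IV. Lower Bounds on the Number of Iterations

We now show that both exponents in Corollary 1 are optimal. Throughout this section, $\varepsilon=T$.

**Theorem 2.** *In each case below there are a system (1) and constants $c_0,T_0>0$ with the following properties. The system satisfies Assumptions 1–2. For $T\le T_0$, it also satisfies Assumptions 1–4 of [1], and the stated conclusion holds for every $d$ and all step sizes obeying Assumption 3.*

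*(i) For each $n\ge2$: if $a\le c_0T^{2-n}$, there is a periodic trajectory along which the undamped observer does not converge.*

*(ii) For each $n\ge3$: if $a\le c_0T^{3-n}$, there is a periodic trajectory along which the preconditioner of the exact run is unbounded, for every $K_0^{(0)}$ outside a proper affine subspace. The observer does not converge along this trajectory for any $\delta>0$.*

*Proof.* Both examples are a linear oscillator written in nonlinear coordinates. Part 1 gives the common construction, Parts 2–3 prove (i), and Part 4 proves (ii).

**Part 1.** Let $\dot z=Zz$, $y=z_1$, be the companion system with $\dot z_j=z_{j+1}$ for $j<n$ and characteristic polynomial $(\lambda^2+1)(\lambda+1)^{n-2}$. It has sinusoidal solutions of every amplitude and phase, and arbitrarily large forward-invariant ellipsoids.

Define the state by $x=P\xi$ and $z=\Psi(\xi)$. Here $\Psi$ is a smooth diffeomorphism, equal to the identity outside a compact set, whose Jacobian $\Psi'$ has positive leading principal minors. Then
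$$\Phi(x)=z,\qquad A=\Psi'(\xi),\qquad\Phi_T(x)=B_Tz,\qquad A_T=B_T\Psi'(\xi),$$
where $B_T=I+O(T)$ is a constant matrix.

A large invariant ellipsoid $\mathcal E$ is mapped onto itself by $\Psi$. So $\mathcal O=P\mathcal E$ is convex, compact and forward-invariant, and we take it large enough to contain the orbits used below. For small $T$, $H$ is a smooth diffeomorphism by (6). Since $\Psi'$ ranges over a compact set, Lemma 1 shows that $H_x$ has positive eigenvalues on all of $\mathbb R^n$. This verifies Assumptions 1–2 and the assumptions of [1].

We write $\Sigma$ for $\Psi'$ along the trajectory, and $\Sigma_k$ for its value at time $kT$.

**Part 2.** For $\ell>0$, let $s_*(t)=e^{\ell\cos t}$ and $m_*=1-s_*/\langle s_*\rangle$. We claim that, for large $\ell$,
$$\Theta:=\langle\log|m_*|\rangle>0. \tag{19}$$
Put $\tau=\ell(1-\cos t)$ and $\tau_0=-\log\langle e^{-\tau}\rangle$. Then $\tau_0\le\ell$ by Jensen's inequality, and $\tau_0\to\infty$ as $\ell\to\infty$. Since $m_*=1-e^{\tau_0-\tau}$,
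$$\log|m_*|=\max\{\tau_0-\tau,0\}-\phi(\tau_0-\tau),\qquad\phi(u)=-\log(1-e^{-|u|}).$$
For $t$ uniform over a period, $\tau$ has density $1/(\pi\sqrt{\tau(2\ell-\tau)})$ on $(0,2\ell)$. This density lies between
$$\frac{\tau^{-1/2}}{\pi\sqrt{2\ell}}\qquad\text{and}\qquad\frac{\tau^{-1/2}+(2\ell-\tau)^{-1/2}}{\pi\sqrt\ell}.$$
The first term of $\log|m_*|$ thus has mean at least $4\tau_0^{3/2}/(3\pi\sqrt{2\ell})$. For the second, note that $\phi\in L^1\cap L^3$ and $|\tau|^{-1/2}\in L^\infty+L^{3/2}$ on $\mathbb R$. By Hölder's inequality, the mean of $\phi(\tau_0-\tau)$ is at most an absolute constant times $\ell^{-1/2}$. This proves (19), and we fix such an $\ell$.

Choose a smooth $\psi$ with $\psi'>0$, equal to $\log$ on $[e^{-\ell-1},e^{\ell+1}]$ and to the identity outside a compact interval. Let $\Psi$ change only the last coordinate:
$$z_n=\xi_n+\chi(\xi_1,\ldots,\xi_{n-1})\big(\psi(\xi_n)-\xi_n\big).$$
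Here $\chi$ is a smooth, compactly supported cutoff with values in $[0,1]$, equal to one on $[-\ell-1,\ell+1]^{n-1}$. Since $\partial z_n/\partial\xi_n>0$, this $\Psi$ meets the requirements of Part 1. Along the sinusoidal solution with $z_n=-\ell\cos(t+\theta)$,
$$\Sigma=\operatorname{diag}(1,\ldots,1,s),\qquad s=s_*(t+\theta).$$

**Part 3.** In an exact run along this solution, $X=GB_T$ satisfies
$$X^+=X+\alpha DB_T(I-\Sigma_kX).$$
Each column therefore obeys a recursion of the form
$$v^+=(I-\alpha DB_T\Sigma_k)v+\alpha Du. \tag{20}$$
By (9), for small $T$ the absolute sum of row $j$ of $I-\alpha DB_T\Sigma_k$ is at most $1-\sigma_0\alpha T^{j-1}$, where $\sigma_0=e^{-\ell}/4$. Hence the difference of any two solutions $X$ tends to zero. Also, any solution of (20) satisfies
$$\|v\|_\infty\le\max\big\{\|v_0^{(0)}\|_\infty,\ \sup\|u\|_\infty/\sigma_0\big\}. \tag{21}$$

Consider the *reference run* started from $X=\operatorname{diag}(1,\ldots,1,1/\langle s_*\rangle)$. Its first $n-1$ columns remain $e_1,\ldots,e_{n-1}$. Let $v$ be its last column. Applying (21) to (20), and then to its first two derivatives in $\theta$, shows that $v$, $\partial_\theta v$ and $\partial_\theta^2v$ are $O(1)$. The last entry satisfies
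$$v_n^+=v_n+\alpha T^{n-1}\big(1-sv_n+O(T)\big).$$
Lemma 2(b)–(c), with $\lambda=aT^{n-2}\le c_0$, gives $v_n=1/\langle s_*\rangle+O(T+c_0)$.

We now linearize the error about the reference run, in the coordinates $\xi$. The variation of $G$ drops out of (8), because it multiplies a zero residual. One iteration multiplies the linearized error by
$$I-GA_T=I-X\Sigma_k=(e_n-sv)\,e_n^\top .$$
The propagation (4) multiplies it by $\Sigma_{k+1}^{-1}e^{TZ}\Sigma_k=I+O(T)$. We merge this factor with the last iteration of the sample. The last component of the linearized error is then multiplied, at each iteration, by a scalar $m_k^{(i)}(\theta)$ satisfying
$$m_k^{(i)}(\theta)=m_*(\theta+kT)+O(T+c_0),\qquad\partial_\theta^2m_k^{(i)}=O(1).$$
By Landau's inequality $\|u'\|_\infty^2\le4\|u\|_\infty\|u''\|_\infty$, the function $m_k^{(i)}$ is within $O(\sqrt{T+c_0})$ of $m_*(\cdot+kT)$ in the $C^1$ norm.

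The functional $m\mapsto\langle\log|m|\rangle$ is continuous at $m_*$ in this norm. Indeed, $m_*$ has two zeros per period, both simple. Near them, $|m'|$ is bounded below, so intervals of small length $\epsilon$ contribute $O(\epsilon\log(1/\epsilon))$. Outside these intervals, $\log|m|$ converges uniformly. Thus, for small $T_0$ and $c_0$,
$$\langle\log|m_k^{(i)}|\rangle\ge\Theta/2\qquad\text{for all }k,i.$$
These logarithms are uniformly bounded above, so Fatou's lemma gives
$$\Big\langle\limsup_{k\to\infty}\frac1{kd}\sum_{l<k}\sum_{i<d}\log|m_l^{(i)}|\Big\rangle\ge\Theta/2>0 .$$
Hence, for some phase $\theta$, the linearized error equation of the reference run has an unbounded solution.

Suppose that (5) holds along this trajectory for some initial preconditioner. Differentiate with respect to $\tilde w$ at zero. For a fixed large $l$, all linearized transition matrices of that run over $l$ samples then have norm at most $1/4$. Its preconditioner approaches that of the reference run, so the reference transition matrices over $l$ samples eventually have norm at most $1/2$. This contradicts the unbounded solution and proves (i).

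**Part 4.** Near the orbit $z_{n-1}=\sin t$, $z_n=\cos t$, define $\Psi$ by
$$z_j=\xi_j\ \ (j\le n-2),\qquad z_{n-1}=\xi_{n-1}+\xi_n^2,\qquad z_n=\xi_n+z_{n-1}+z_{n-1}^2 .$$
This is a composition of two shears, each adding to one coordinate a function of the others. To localize a shear, multiply the added function by a cutoff in the other coordinates and by a cutoff in the modified coordinate. Take both equal to one near the orbit. Take the second so slowly varying that the shear keeps a positive derivative in the modified coordinate.

Each localized shear is a diffeomorphism equal to the identity outside a compact set. For their composition, $\Delta_j=1$ for $j\le n-2$, $\Delta_{n-1}$ is the first of the two positive derivatives, and $\Delta_n$ is their product. So Part 1 applies. Along the orbit,
$$\Sigma=\operatorname{diag}\left(I_{n-2},\begin{bmatrix}1&p\\q&1+pq\end{bmatrix}\right),\qquad p=2(\cos t-\sin t-\sin^2t),\qquad q=1+2\sin t .$$
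Direct integration gives
$$\langle p\rangle=-1,\qquad\langle q\rangle=1,\qquad\langle pq\rangle=-3. \tag{22}$$
Thus $\det\Sigma=1$ at all times, while $\det\langle\Sigma\rangle=-1$.

The homogeneous part of (7) acts on each column by $v^+=v-\alpha DB_T\Sigma_kv$. Start from $v=e_{n-1}+e_n$, and put $\hat v=v/v_n$. While $\|\hat v\|_\infty\le2$, we have
$$v_n^+/v_n=1-\alpha T^{n-1}\big(q\hat v_{n-1}+1+pq+O(T)\big)>0, \tag{23}$$
$$\hat v_j^+=\hat v_j-\alpha T^{j-1}\big((\Sigma_k\hat v)_j+O(T)\big),\qquad j<n .$$
For $j\le n-2$, Lemma 2(a) gives $\hat v_j=O(T)$. For $j=n-1$, apply Lemma 2(b)–(c) with $u=-p$, $\sigma=1$, $\omega=T^{n-2}$ and $\lambda=aT^{n-3}\le c_0$. By (22), it gives $\hat v_{n-1}=1+O(T+c_0)$. For small $T_0$ and $c_0$, the bound $\|\hat v\|_\infty\le2$ therefore persists by induction.

By (23), during sample $k$ the quantity $\log v_n$ changes by
$$aT^{n-1}\big(-(1+q+pq)(kT)+O(T+c_0)\big).$$
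The function $-(1+q+pq)$ is a trigonometric polynomial of degree three, with mean $1$ by (22). For $3T<2\pi$, its average over the sampling instants tends to this mean. Hence $v_n$ grows exponentially when $T_0$ and $c_0$ are small.

In an exact run, (7) is affine in $G$. The initial values giving bounded solutions therefore form an affine subspace, possibly empty. It is proper, because the homogeneous equation has an unbounded solution. For every other initial value, the derivative of $w_{k_0}^{(1)}$ with respect to a displacement at $k_0$, namely
$$P\big(I-\delta G_{k_0}^{(0)}A_T(x_{k_0})\big)P^{-1},$$
is unbounded in $k_0$. So (5) cannot hold on an open set of initial preconditioners. This proves (ii). ∎

We draw three conclusions from Theorem 2.

- **Optimal exponents.** In both examples $\Lambda=1+O(T)$, so $a\le2d$ for small $T$. For $n\ge3$, the worst-case number of iterations per sample under Assumptions 1–3 is therefore of exact order $T^{2-n}$ without damping, and $T^{3-n}$ with the best damping.

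- **Faster sampling can destabilize.** Take the system in (i) with $n\ge3$, $\delta=1$ and $\alpha=1/2$. Fix a small period, and choose $d$ by Corollary 1(a), so that the observer converges along every trajectory in $\mathcal O$. With the same $d$ and $\alpha$, it fails along some trajectory at every sufficiently short period.

- **Positive eigenvalues do not give a contraction.** Lemma 3 of [1] states that $\sup\|I-\alpha^{(i)}H_x\|<1$ under that paper's assumptions. This would keep the preconditioner bounded, so by (ii) the lemma needs an additional hypothesis. Its argument controls the spectral radius, which can be smaller than the norm. Theorem 1 of [1] is not contradicted, since its condition (ii) assumes the contraction.

## V. Conclusion

We determined how the work per sample of the IPG observer must grow as the sampling period shrinks, for smooth, autonomous, single-output systems under Assumptions 1–3. The preconditioner evolves on $n$ time scales, and the slowest ones fall behind the state. A bounded number of iterations suffices for local convergence on every such system, at all small periods, exactly when $n\le2$ without damping and $n\le3$ with damping. Reweighting the window removes this restriction. The analysis does not cover inputs, several outputs, measurement noise, step sizes above $1/\Lambda$, or the variant based on $H_x^\top H_x$ used in [6].

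## References

[1] K. Chakrabarti and N. Chopra, "On convergence of the iteratively preconditioned gradient-descent (IPG) observer," *IEEE Control Systems Letters*, vol. 8, pp. 1715–1720, 2024. Numbering follows arXiv:2405.09137.

[2] K. Chakrabarti and N. Chopra, "IPG observer: A Newton-type observer robust to measurement noise," *American Control Conference*, pp. 3069–3074, 2023.

[3] P. E. Moraal and J. W. Grizzle, "Observer design for nonlinear systems with discrete-time measurements," *IEEE Trans. Automatic Control*, vol. 40, pp. 395–404, 1995.

[4] E. Bıyık and M. Arcak, "A hybrid redesign of Newton observers in the absence of an exact discrete-time model," *Systems & Control Letters*, vol. 55, 2006.

[5] K. Chakrabarti, N. Gupta, and N. Chopra, "On accelerating distributed convex optimizations," arXiv:2108.08670, 2021.

[6] K. Joshi, T. Liu, and N. Chopra, "Cascade IPG observer for underwater robot state estimation," arXiv:2504.15235, 2025.

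[7] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, pp. 417–425, 1958.

[8] H. K. Khalil and P. V. Kokotović, "D-stability and multi-parameter singular perturbation," *SIAM J. Control and Optimization*, vol. 17, 1979.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[10] R. H. Middleton and G. C. Goodwin, "Improved finite word length characteristics in digital control using delta operators," *IEEE Trans. Automatic Control*, vol. 31, 1986.

[11] L. Markus and H. Yamabe, "Global stability criteria for differential systems," *Osaka Math. J.*, vol. 12, 1960.

[12] Z. Liu, Y. Wu, and P. Zhang, "Stability of MIMO PID with backward differences under fast sampling: An exact spectral criterion," arXiv:2608.08318, 2026.
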